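# Minimax rates for regression models with outcome-dependent design and correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of Hölder smoothness $\alpha$ in short-memory Gaussian noise can be recovered at nearly the classical rate $n^{-2\alpha/(2\alpha+1)}$ from a regular grid with independent jitter. We let the jitter depend on the values already observed. The stationary noise has a white component and an unknown Lipschitz covariance with prescribed decay. Such sampling is ignorable, yet in the worst case every polynomial rate is lost, even if the jitter is confined to a small fixed fraction of the grid step. For correlations of order $e^{-\beta|s|}$, the minimax integrated mean squared error is $\exp\{-(1+o(1))\sqrt{8\beta\log n}\}$. For correlations of order $|s|^{-\beta}$ with $\beta>2$, it is $(\log n)^{1-2\beta+o(1)}$. We also quantify the value of randomization. Suppose that in each grid cell the conditional law of the first sampling time dominates $p$ times a known distribution, where $1/n\le p\le1$ is known, and that $\beta>3$ in the polynomial case. Then sequential thinning followed by wavelet shrinkage attains $(np)^{-2\alpha/(2\alpha+1)}$ up to logarithms. For $\alpha\ge2$, no estimator improves on this by a power of $n$.

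*Key words and phrases.* Autocorrelation, ignorability, jittered design, minimax rate, outcome-dependent sampling, wavelets.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is measured at times $t_1<t_2<\cdots$ in stationary Gaussian noise. We want an estimator $\hat f$ whose integrated mean squared error (IMSE)

$$E\|\hat f-f\|_2^2=E\int_0^1\big(\hat f(t)-f(t)\big)^2dt$$

is small. For $n$ equispaced times, independent errors and Hölder smoothness $\alpha$, the best possible order is $n^{-2\alpha/(2\alpha+1)}$, and wavelet shrinkage comes within a logarithmic factor of it (Donoho et al., 1995).

Johnstone and Silverman (1997) extended the method to correlated errors, Cai and Brown (1999) to uniform random times, and Kulik and Raimondo (2009) to random designs with errors correlated in the order of collection. Porto, Morettin, Percival and Aubin (2016) took the errors to be correlated along the time axis. For uniform and jittered designs and $\alpha\ge1/2$, they obtained the classical rate up to a logarithm by treating the data as equispaced. They asked what happens for other random designs and other kinds of dependence.

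Their application, a variable star followed by volunteer observers, suggests the designs studied here. An observer who has just seen an unusual value may come back sooner. With independent errors this creates no bias, since the next error is fresh whenever it is drawn. With correlated errors, the choice of the next time decides how much of the earlier noise is carried into the next measurement. The difficulty thus appears only when random design and correlation occur together.

We find the minimax rate for jittered designs with such feedback when the covariance is unknown. It is slower than every power of $n$. It does not depend on the smoothness of $f$ or on the size of the jitter, and it is governed by the decay of the correlations. Under exponential decay, the lower bound holds even if $f$ is constant, the sampling rule is known, and the covariance is one of two fixed smooth functions. We then show that randomizing a fraction $p$ of the times gives an effective sample size $np$. For $\alpha\ge2$, the other observations improve the worst-case risk by at most a factor $n^{o(1)}$.

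Two lines of earlier work are close to ours. The first concerns longitudinal studies. Sampling that depends only on observed values is ignorable in the sense of Rubin (1976), unlike the preferential sampling of Diggle, Menezes and Su (2010). Lipsitz et al. (2002) used this in Gaussian models and showed that a misspecified covariance biases the estimated mean. Lin, Scharfstein and Rosenheck (2004) reweight with a model for the visit intensity, and Aue, Hörmann and Ofner (2026) treat Gauss–Markov paths with outcome-dependent dropout. These papers have many independent paths. We have one series, and the loss occurs in a correctly specified model.

The second line concerns the minimax cost of adaptive data collection. Under mild conditions, data-dependent stopping costs at most a logarithmic factor (Kirichenko and Grünwald, 2020). Adaptive covariates can inflate the scaled error for one coefficient of a $d$-dimensional linear model by a factor $d\log n$ (Khamaru et al., 2021; Lin et al., 2023). In our model, a nuisance parameter with two values inflates the risk for a constant mean by a factor $n^{1-o(1)}$.

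Section 2 sets out the model and recalls wavelet shrinkage. Section 3 states the results and Section 4 discusses their limits. The proofs are in Section 5.

## 2 Errors, designs and wavelet shrinkage

### 2.1 Signals and errors

We use the time scale $s=nt$, as in Proposition 1 of Porto et al. (2016), and call $[i-1,i)$ the $i$th *cell*, $i=1,\dots,n$. At times $0\le s_1<s_2<\dots<n$ we observe

$$y_j=f(t_j)+e(s_j)+\xi_j,\qquad t_j=s_j/n. \tag{2.1}$$

Here $e$ is a centered stationary Gaussian process with covariance $\gamma$, and the $\xi_j$ are independent $N(0,\sigma^2)$ measurement errors, independent of $e$.

The signal belongs to the Hölder ball $\Lambda^\alpha(M)$. That is, if $k$ is the largest integer less than $\alpha$, then $f,\dots,f^{(k)}$ are bounded by $M$ and $|f^{(k)}(t)-f^{(k)}(t')|\le M|t-t'|^{\alpha-k}$.

Fix $A\ge2$ and one of the envelopes

$$\text{(E)}\quad w(s)=\exp(-\beta s^\tau),\ \ \beta>0,\ 0<\tau\le1;\qquad\quad\text{(P)}\quad w(s)=(1+s)^{-\beta},\ \ \beta>2.$$

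Let $\mathcal G$ be the set of pairs $(\gamma,\sigma^2)$ with

$$|\gamma(s)|\le Aw(|s|),\qquad|\gamma(s)-\gamma(s')|\le A|s-s'|,\qquad A^{-1}\le\sigma^2\le A.$$

We usually write $\gamma$ for the pair.

### 2.2 Sampling rules

A *sampling rule* determines each $s_j$, or the decision to stop, as a measurable function of the earlier times and values and of auxiliary randomness independent of the noise. For a family $\mathcal S$ of rules, the minimax risk is

$$R_n(\mathcal S)=\inf_{\hat f}\ \sup E\|\hat f-f\|_2^2,$$

where the supremum is over $f\in\Lambda^\alpha(M)$, $\gamma\in\mathcal G$ and the rules in $\mathcal S$. Estimators may use all the times and values. We consider two families.

1. *Jitter with feedback.* For $0<\eta\le1/2$, the family $\mathcal J(\eta)$ consists of the rules with one observation per cell, at $s_i=i-\frac12+u_i$ with $u_i\in[-\eta,\eta)$. The jittered design of Porto et al. (2016) has independent uniform $u_i$ and $\eta=1/2$.

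2. *Partly randomized rules.* Let $\nu$ be a probability law on $[0,1)$. If cell $i$ is not empty, let $i-1+U_i$ be the time and $X_i$ the value of its first observation. The family $\mathcal P(p,\nu)$ consists of the rules with at most $\log n$ observations per cell such that, for every $i$ and every Borel set $D$,

$$P(\text{cell }i\text{ is not empty and }U_i\in D\mid\text{data before time }i-1)\ge p\,\nu(D). \tag{2.2}$$

### 2.3 Wavelet shrinkage on the regular grid

Let $\phi_{j,k},\psi_{j,k}$, $j\ge j_0$, be the scaling functions and wavelets of a continuously differentiable orthonormal basis on $[0,1]$ with $r$ vanishing moments (Cohen, Daubechies and Vial, 1993). There are $O(2^j)$ functions at level $j$. Each is supported on an interval of length $O(2^{-j})$ and has supremum and total variation $O(2^{j/2})$. For $f\in\Lambda^\alpha(M)$ with $\alpha\le r$, we have $\langle f,\psi_{j,k}\rangle=O(2^{-j(\alpha+1/2)})$.

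Given numbers $x_1,\dots,x_n$, let $\tilde f$ equal $x_i$ on $[(i-1)/n,i/n)$, and put $\tilde d_{j,k}=\langle\tilde f,\psi_{j,k}\rangle$. The shrinkage estimator with threshold $\lambda^*$ and cutoff $J'$ is

$$\hat f=\sum_k\langle\tilde f,\phi_{j_0,k}\rangle\phi_{j_0,k}+\sum_{j_0\le j<J'}\sum_k\operatorname{sgn}(\tilde d_{j,k})\big(|\tilde d_{j,k}|-\lambda^*\big)_+\psi_{j,k}. \tag{2.3}$$

Taking $x_i=y_i$ amounts to treating the data as equispaced.

## 3 Estimation for outcome-dependent design with correlated errors

Our main result gives the price of feedback.

**Theorem 1.** *Let $\alpha,M>0$ and $0<\eta\le1/2$ be fixed.*

*(a) Under (E), with $K_n=\{(1+1/\tau)\beta^{-1}\log n\}^{1/(1+\tau)}$,*

$$R_n(\mathcal J(\eta))=\exp\{-(2+o(1))\beta K_n^\tau\}.$$

*For $\tau=1$ this is $\exp\{-(1+o(1))\sqrt{8\beta\log n}\}$.*

*(b) Under (P), there are constants $c,C>0$ such that, for large $n$,*

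$$c(\log n)^{1-2\beta}\le R_n(\mathcal J(\eta))\le C(\log n)^{1-2\beta}(\log\log n)^{2\beta+1}.$$

*For each $n$, the lower bounds use one deterministic rule, two constant signals and two covariances. In (a), the two covariances are infinitely differentiable and do not depend on $n$. The upper bounds also hold for the squared supremum norm.*

The mechanism is as follows. While some recent residual is appreciably different from zero, the observer can pick a time at which an error in the covariance exactly cancels an error in the trend. To expose a trend error of size $w(K)$, one must wait for a quiet run, in which the $k$th most recent residual is of order at most $w(K)/w(k)$ for each $k\le K$. Such a run has probability roughly $\prod_{k\le K}w(K)/w(k)$. The longest quiet run among $n$ observations sets the rate.

Theorem 1 does not contradict Porto et al. (2016). They assume that the sampled errors form a centered Gaussian vector, which can fail under feedback. Our designs do satisfy the moment bounds that they use for the jittered design, so those bounds alone cannot secure a polynomial rate.

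The loss needs both feedback and an unknown covariance. Independent uniform jitter is covered by their results, and also by Theorem 2 below with $p=1$. For a known covariance we have the following.

**Proposition 1 (Known covariance).** *If $\gamma\in\mathcal G$ is known, there is an estimator with IMSE $O(n^{-2\alpha/(2\alpha+1)})$, uniformly over $\Lambda^\alpha(M)$ and $\mathcal J(\eta)$.*

Under (2.2), the data can again be treated as equispaced, after some are discarded and the rest rescaled. The rule need not be known, stationary or estimable.

**Theorem 2.** *Assume (E), or (P) with $\beta>3$, and let $1/n\le p\le1$. There are absolute constants $c_1,c_2$ and weights $W_i\in\{0,1/p\}$, computed sequentially from the data and $(A,w,p,\nu)$, with the following property. Let $\hat f$ be (2.3), clipped to $[-\log n,\log n]$, with*

$$x_i=W_iX_i,\qquad\lambda^*=\frac{(\log n)^{c_1}}{\sqrt{np}},\qquad J'=\min\{j\ge j_0:2^j\ge np\},$$

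*and $x_i=0$ for empty cells. Then, for all $\alpha\in(0,r]$, $M>0$ and large $n$,*

$$E\|\hat f-f\|_2^2\le(\log n)^{c_2}(np)^{-2\alpha/(2\alpha+1)},$$

*uniformly over $\Lambda^\alpha(M)$, $\mathcal G$ and $\mathcal P(p,\nu)$.*

This estimator uses neither $\alpha$ nor $M$. It applies to feedback versions of both designs of Porto et al. (2016).

**Corollary 1 (Jittered or Poisson-type design with feedback).** *Let $w$ and $\alpha$ be as in Theorem 2, and let $0<a\le b$ be known constants. Suppose either that each cell has one observation, whose time has conditional density at least $a$ on the cell, or that the times $s_j$ have conditional intensity in $[a,b]$ given the observed past. Then the rate $n^{-2\alpha/(2\alpha+1)}$ is attained up to a power of $\log n$.*

The effective sample size $np$ is optimal up to a factor $n^{o(1)}$ when $\alpha\ge2$.

**Theorem 3.** *Assume (E) or (P), and let $\alpha\ge2$ and $\zeta>0$. For large $n$, every $\nu$ and every $p\in[1/n,1]$,*

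$$R_n(\mathcal P(p,\nu))\ge n^{-\zeta}(np)^{-2\alpha/(2\alpha+1)}.$$

*This holds for a single known rule with one observation per cell, in which each cell is independently sampled from $\nu$ with probability $p$, even if the statistician is told which cells these are.*

## 4 Summary and discussion

Ignorability guarantees that the sampling rule drops out of the likelihood. Theorem 1 shows that the likelihood may then contain very little information about the trend. Theorems 2 and 3 show that, in the worst case and for $\alpha\ge2$, the exponent of the rate is set by the number of randomized times alone. Independent jitter therefore protects against the observer, in addition to its familiar role against aliasing.

The lower bounds use rules built for the purpose and depending on $n$. They do not say that every rule with feedback is harmful. The estimators in Theorems 1 and 2 use nets of $\mathcal G$, and we do not claim that they are computationally efficient. We leave open the power of $\log\log n$ in Theorem 1(b), polynomial envelopes with $\beta\le2$ (including long memory), and the sharp dependence on $p$ for $\alpha<2$.

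## 5 Proofs

Throughout, $n$ is large. Positive constants $c,C$ may change from line to line and may depend on $A,w,\eta,\alpha,M$ and the wavelet basis. Write $w_k=w(k)$. Both envelopes satisfy $w_{k-1}\le Cw_k$ and $\sum kw_k<\infty$. Put

$$Q(K)=\sum_{k=1}^K\log(w_k/w_K).$$

Then $Q(K)\sim\beta\tau(1+\tau)^{-1}K^{1+\tau}$ under (E), and $Q(K)=O(K)$ under (P).

Let $\mathcal F_j$ be generated by the auxiliary randomness and the first $j$ observations, so that $s_j$ is $\mathcal F_{j-1}$-measurable. For any $\theta=(f,\gamma)$, true or not, and any $s\ge s_k$, define

$$\Gamma=\big(\gamma(s_j-s_l)\big)_{j,l\le k}+\sigma^2I,\qquad a(s)=\Gamma^{-1}\big(\gamma(s-s_j)\big)_{j\le k}.$$

The forecast at time $s$ and its variance are

$$\hat y_k(s)=f(s/n)+\sum_{j\le k}a_j(s)\big(y_j-f(t_j)\big),\qquad\hat v_k(s)=\gamma(0)+\sigma^2-\sum_{j\le k}a_j(s)\gamma(s-s_j).$$

Put $m_j=\hat y_{j-1}(s_j)$, $v_j=\hat v_{j-1}(s_j)$, $z_j=(y_j-m_j)/\sqrt{v_j}$ and $\mathbf f=(f(t_j))_j$. On $\mathcal G$ we use the distance

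$$d(\gamma,\gamma')=|\sigma^2-\sigma'^2|+\sum_{k\ge0}\ \sup_{[k,k+1]}|\gamma-\gamma'|.$$

The proofs rest on five lemmas.

**Lemma 1.** *Suppose that no cell has more than $\kappa$ observations. The following hold with $C_\kappa$ at most $C$ times an absolute power of $\kappa$.*

*(i) $A^{-1}\le\hat v_k(s)\le2A$, $\ \sum_j(1+s-s_j)^2a_j(s)^2\le C_\kappa$ and $\sum_j|a_j(s)|\le C_\kappa$.*

*(ii) The weights for $\gamma$ and $\gamma'$ satisfy $\sum_j|a_j(s)-a_j'(s)|\le C_\kappa d(\gamma,\gamma')$.*

*(iii) $\hat y_k(s)=f(s/n)+\sum_{j\le k}\ell_j(s)z_j$. The function $\ell_j$ depends only on $\gamma$ and $s_1,\dots,s_j$, is $C_\kappa$-Lipschitz, and satisfies $|\ell_j(s)|\le C_\kappa w(s-s_j)$.*

*(iv) If $\theta$ is true, then under every rule $z_j$ is $N(0,1)$ given $\mathcal F_{j-1}$.*

**Proof.** The variance lies between $\sigma^2$ and $\gamma(0)+\sigma^2$, and $\|\Gamma^{-1}\|\le A$. For the decay of the inverse we use the standard commutator argument (compare Jaffard, 1990). Let $S=\operatorname{diag}(s_j)$. The matrix $S\Gamma-\Gamma S$ has absolute row and column sums at most $C\kappa$. Hence

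$$S\Gamma^{-1}-\Gamma^{-1}S=-\Gamma^{-1}(S\Gamma-\Gamma S)\Gamma^{-1}$$

has norm at most $C\kappa$. Every row of $\Gamma^{-1}$ therefore satisfies $\sum_l(1+|s_j-s_l|)^2(\Gamma^{-1})_{jl}^2\le C_\kappa$, and has absolute sum at most $C_\kappa$ by the Cauchy–Schwarz inequality. If $s$ is adjoined as a further time, the last row of the inverse is $(-a(s)^T,1)/\hat v_k(s)$. This proves (i).

Part (ii) follows from these row sums and the identity

$$\Gamma(a-a')=\big((\gamma-\gamma')(s-s_j)\big)_j-(\Gamma-\Gamma')a'.$$

For (iii), write $z=\mathsf C(y-\mathbf f)$. The matrix $\mathsf C$ is lower triangular, $\mathsf C^T\mathsf C=\Gamma^{-1}$, and row $j$ depends only on $\gamma,s_1,\dots,s_j$. By (i), its absolute row sums are at most $C_\kappa$. Thus $\ell_j(s)=\sum_{l\le j}\mathsf C_{jl}\gamma(s-s_l)$ has the stated properties.

For (iv), suppose that the law of $e$ given $\mathcal F_{j-1}$ is the Gaussian conditional law computed as if the times were fixed. This is true for $j=1$. Since $s_j$ is $\mathcal F_{j-1}$-measurable, $y_j$ is conditionally $N(m_j,v_j)$, and one more Gaussian conditioning gives the same statement for $\mathcal F_j$. □

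By (iv), for $\mathcal F_{j-1}$-measurable $c_j$ and real $x$,

$$E\exp\Big\{x\sum c_jz_j-\frac{x^2}2\sum c_j^2\Big\}\le1. \tag{5.1}$$

In particular, $P(|\sum c_jz_j|>x,\ \sum c_j^2\le V)\le2e^{-x^2/(2V)}$ for $x>0$. Both statements hold conditionally on $\mathcal F_k$ for sums over $j>k$.

Let $\Omega=\{\max_j|z_j|\le\log n\}$. For $\kappa\le\log n$ we have $P(\Omega^c)\le1/n$. By (iii),

$$\max_j|y_j|\le M+C_\kappa\max_j|z_j|. \tag{5.2}$$

**Lemma 2.** *For $0<x\le1$, the class $\Lambda^\alpha(M)$ has an $x$-net in the supremum norm with log-cardinality at most $Cx^{-1/\alpha}$. The class $\mathcal G$ has an $x$-net in $d$ with log-cardinality at most $Cx^{-\vartheta}$, where $\vartheta=1+2/(\beta-1)$ under (P) and $\vartheta=3/2$ under (E).*

**Proof.** The first statement is due to Kolmogorov and Tikhomirov (1959). Under (P), the lags beyond $K=Cx^{-1/(\beta-1)}$ contribute at most $x/4$ to $d$. Bounded $A$-Lipschitz functions on $[0,K]$ can be covered to uniform accuracy $x/(8K)$ by $\exp(CK^2/x)$ functions. We also discretize $\sigma^2$. An envelope (E) is bounded by a multiple of $(1+s)^{-5}$, which gives the last case. □

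The next lemma constructs covariances that differ only by signs. Given $N\ge1$, put $h=\eta/(8N)$ and define the *windows*

$$J_q=4hq+[-h/2,h/2]\subset[-\eta,\eta),\qquad q=0,\dots,N.$$

**Lemma 3.** *There is $c_0>0$ with the following property. Let $0\le\lambda_k\le c_0w_k$, and let $\omega_k\ge1$ be integers with $N^2\sum_{k\ge1}\lambda_k\omega_k\le c_0$. Then $\mathcal G$ contains covariances*

$$\gamma_\epsilon=\chi_0+\sum_{q=1}^N\epsilon_q\chi_q,\qquad\epsilon\in\{-1,1\}^N,$$

*with common $\sigma^2=1-\chi_0(0)\ge1/2$ and disjointly supported $\chi_0,\dots,\chi_N$. If $i-j=k\ge1$, $q\ge1$ and $u_i,u_j\in J_0\cup J_q$, then*

$$\gamma_\epsilon(s_i-s_j)=\begin{cases}\epsilon_q\lambda_k\cos\big(2\pi\omega_k(u_i-u_j)/h\big),&u_i,u_j\text{ in different windows},\\0,&u_i,u_j\text{ in the same window.}\end{cases} \tag{5.3}$$

*For every design with one observation per cell, the absolute row sums of $\Gamma-I$ are at most $1/2$.*

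**Proof.** Take smooth even functions $\Phi_1,\Phi_2$ such that $\Phi_1$ equals 1 on $[-3/2,3/2]$ and is supported in $(-7/4,7/4)$, and $\Phi_2$ is a probability density supported in $(-1/4,1/4)$. Then $\Phi=\Phi_1*\Phi_2$ equals 1 on $[-1,1]$ and is supported in $(-2,2)$. The function $\Psi=(\Phi_1*\Phi_1+\Phi_2*\Phi_2)/2$ is supported in $(-4,4)$, and the Fourier transforms satisfy $\hat\Psi\ge|\hat\Phi|$. Define

$$\chi_q(s)=\sum_{k\ne0}\sum_\pm\lambda_{|k|}\,\Phi\Big(\frac{s-k}h\pm4q\Big)\cos\frac{2\pi\omega_{|k|}(s-k)}h,\qquad q\ge1,$$

$$\chi_0(s)=4N\,\Psi(s/h)\sum_{k\ge1}\lambda_k\cos\frac{2\pi\omega_ks}h.$$

Since $4h\le1/4$ and $4hN+2h\le3/8$, all these bumps have disjoint supports, and (5.3) follows.

For each $k\ge1$, the sum $\sum_q\epsilon_q\chi_q$ contains $4N$ signed translates of $\lambda_k\Phi(s/h)\cos(2\pi\omega_ks/h)$. The Fourier transform of each is bounded in modulus by that of $\lambda_k\Psi(s/h)\cos(2\pi\omega_ks/h)$. Hence $\hat\gamma_\epsilon\ge0$, and $\gamma_\epsilon$ is a covariance.

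Finally, $|\chi_0|\le CN\sum\lambda_k$, we have $|\gamma_\epsilon|\le C\lambda_k$ within distance $1/2$ of $\pm k$, and the Lipschitz constant is at most $CNh^{-1}\sum\lambda_k\omega_k\le Cc_0$. The remaining claims hold for small $c_0$. □

Fix $q\ge1$, and let $\gamma_\pm$ be two of these covariances with $\epsilon_q=\pm1$. Consider the hypotheses $\theta_\pm=(\pm f,\gamma_\pm)$, where $f$ is continuous and $0\le f\le\mu$. Suppose that the data $y$ come from consecutive cells ending with cell $i-1$, with all jitters in $J_0\cup J_q$. By (5.3), the two matrices $\Gamma$ have the form $I\pm B$. Put

$$x=(I-B^2)^{-1}(y+B\mathbf f),\qquad T(u)=\sum_k\lambda_kx_{i-k}\cos\frac{2\pi\omega_k(u-u_{i-k})}h,$$

where $u\in J_0\cup J_q$ and the sum is over the $k$ for which $u_{i-k}$ and $u$ lie in different windows. With $\Sigma=\sum\lambda_k$, we have

$$y=x-B^2x-B\mathbf f,\qquad\|x-y\|_\infty\le C\Sigma\,(\Sigma\|y\|_\infty+\mu). \tag{5.4}$$

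To *steer* in one window, or in both, is to take as $u_i$ the smallest point there that minimizes the absolute difference between the two forecasts. This choice is measurable. The step *fails* if the minimum is not zero.

**Lemma 4.** *At a steered step, the Kullback–Leibler divergence between the two conditional laws of $y_i$ is zero unless the step fails, and is always at most $4\mu^2$. On failure, $\mu+T>0$ on every window used. If both windows are used and the $\omega_k$ are distinct, failure implies $\lambda_k|x_{i-k}|\le2\mu$ for every $k$.*

**Proof.** Include the new time in $I\pm B$. The two matrices are conjugate by the diagonal matrix with entries $1$ on $J_0$ and $-1$ on $J_q$. A forecast variance is a ratio of two leading principal minors, so the two variances agree for every $u$. They are at least $1/2$.

Returning to the matrices for the past data, let $\pm\mathbf b$ be the vector of covariances with the new time $s$. The difference of the forecasts is

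$$2f(s/n)+\mathbf b^T(I+B)^{-1}(y-\mathbf f)+\mathbf b^T(I-B)^{-1}(y+\mathbf f)=2\{f(s/n)+T(u)\}.$$

Each window has length $h$, so $T$ has mean zero on it and vanishes somewhere in it. The minimized difference is thus at most $2\mu$, which gives the bound on the divergence.

On failure, $f+T$ is continuous, has no zero and has nonnegative mean on each window used. It is therefore positive there, and so is $\mu+T$. The complex Fourier coefficients of a positive function with mean $\mu$ have modulus at most $\mu$. Each $k$ contributes a coefficient of modulus $\lambda_k|x_{i-k}|/2$ on one of the two windows, which proves the last claim. □

The last lemma produces the weights of Theorem 2. It adapts the potential argument of approachability and defensive forecasting (Blackwell, 1956; Vovk, Takemura and Shafer, 2005). Online thinning of independent uniform points was studied by Dwivedi et al. (2019), and weights that balance outcome models by Zubizarreta (2015), among others.

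A *probe* $g=(g_i)_{i\le n}$ is a sequence of bounded measurable functions on $[0,1)$, with $g_i$ computed from the data before time $i-1$. Put

$$\mathcal D_ig=W_ig_i(U_i)-\int g_i\,d\nu,$$

with $W_i=0$ for empty cells.

**Lemma 5.** *Let $\mathcal H$ be a finite family of probes bounded by $p/4$, and let $\pi_g>0$ satisfy $\sum_g\pi_g\le1$. Starting from $S_0^g=\pi_g$, define*

$$\bar g_i=\sum_gS_{i-1}^gg_i,\qquad W_i=p^{-1}1\{\bar g_i(U_i)<0\},\qquad S_i^g=S_{i-1}^g(1+\mathcal D_ig).$$

*Under (2.2), with probability at least $1-1/n$, every $g\in\mathcal H$ satisfies*

$$\sum_i\mathcal D_ig\le\sum_i(\mathcal D_ig)^2+\log(n/\pi_g).$$

**Proof.** Since $|\mathcal D_ig|\le1/2$, every $S_i^g$ is positive. The increment of $\sum_gS_i^g$ is $W_i\bar g_i(U_i)-\int\bar g_i\,d\nu$. By (2.2), the expectation of its first term, given the data before time $i-1$, is at most $\int\min(\bar g_i,0)\,d\nu$. Thus $\sum_gS_i^g$ is a supermartingale, and $\sum_gS_n^g\le n$ with probability at least $1-1/n$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. □

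### 5.1 Proof of Theorem 1: lower bounds

Take $N=1$, $f\equiv\mu$, and steer at every step. Let $P_\pm$ be the laws of the data. By Lemma 4 and the chain rule,

$$\mathrm{KL}(P_+,P_-)\le4\mu^2\sum_{i=1}^nP_+(\text{step }i\text{ fails}). \tag{5.5}$$

If $\mu\to0$ and the right side tends to zero, Le Cam's two-point argument gives $R_n\ge c\mu^2$ (Tsybakov, 2009, Chapter 2).

*Case (E).* Let $\lambda_k=cw_k$ with $c$ small, let $\omega_k=k$, and steer in both windows. The covariances of Lemma 3 are then infinitely differentiable and do not depend on $n$. Let $K$ be the least integer with $Q(K)\ge\log n$, so that $K\sim K_n$. Put

$$H=\lceil(\log n)^{2/\tau}\rceil,\qquad\mu=w_K/H^3.$$

Then $\sum_{k>H}w_k\le1/n$ and $\mu=n^{-o(1)}$.

Suppose that $\Omega$ holds and that a step $i>K$ fails. Then $\|x\|_\infty\le C\log n$, and Lemma 4 gives $|x_{i-l}|\le C\mu/w_l$ for $1\le l<i$. Since $w$ decreases and $s^\tau$ is subadditive, $w_l\ge w_kw_{|l-k|}$. Hence, for $1\le k<i$,

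$$|(Bx)_{i-k}|\le\sum_{l\ge1:\,|l-k|\le H}\frac{C\mu\,w_{|l-k|}}{w_l}+\frac{C\log n}n\le\frac{CH\mu}{w_k}.$$

Repeating this estimate for $B^2x$ and using (5.4), we get

$$|y_{i-k}|\le\frac{CH^2\mu}{w_k}\le\frac{w_K}{2w_k},\qquad k=1,\dots,K.$$

Each $y_j$ has conditional density at most 1 given $\mathcal F_{j-1}$, so these inequalities have probability at most $e^{-Q(K)}\le1/n$. Thus step $i$ fails with probability at most $2/n$, and (5.5) is at most $4\mu^2(K+2)\to0$. Since $\log\mu^2\sim-2\beta K_n^\tau$, the lower bound follows.

*Case (P).* Let $K=\lceil\log n\rceil$, $\lambda=cw_{4K}$ with $c$ small, and $\mu=\lambda\sqrt K/40$. For $l=1,\dots,K$, put

$$k_l=4K+1-2l,\qquad\lambda_{k_l}=\lambda,\qquad\omega_{k_l}=l,$$

and let all other $\lambda_k$ vanish. Lemma 3 applies because $\beta>2$. Steer in $J_0$ for even $i$ and in $J_1$ for odd $i$. The lags $k_l$ are odd, so for $i>4K$ all of them occur in $T$.

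On $\Omega$, (5.4) shows that replacing $x$ by $y$ changes $T$ by at most $CK^4\lambda^3\le\mu$. If step $i$ also fails, the trigonometric polynomial

$$1+\frac\lambda{2\mu}\sum_{l=1}^Ky_{i-k_l}\cos\frac{2\pi l(u-u_{i-k_l})}h$$

is therefore positive over a full period. Its Fourier coefficients are

$$c_l=\frac\lambda{4\mu}\,y_{i-k_l}\exp(-2\pi\mathrm i\,l\,u_{i-k_l}/h).$$

They are revealed in the order $l=1,\dots,K$. Given $\mathcal F_{i-k_l-1}$, the coefficient $c_l$ lies on a known line in the complex plane, with density at most $D=4\mu/\lambda$ along that line.

We use the complex Durbin–Levinson recursion (Simon, 2005, Chapter 1). It states that the Fourier coefficients of a positive function with mean 1 satisfy

$$|c_l-\hat c_l|<\varrho_{l-1},\qquad\text{where}\quad\varrho_0=1,\quad\varrho_l=\varrho_{l-1}\big(1-|c_l-\hat c_l|^2/\varrho_{l-1}^2\big),$$

and $\hat c_l$ is a function of $c_1,\dots,c_{l-1}$. The next step is a sequential form of the volume calculation for moment spaces (Dette and Studden, 1997).

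Let $E_l$ be the event that the first $l$ of these inequalities hold. For integers $b\ge0$, induction gives $\int_{-1}^1(1-x^2)^bdx\le2/\sqrt{b+1}$. The integral along a chord of the disc is at most the integral along a diameter, so

$$E\big[\varrho_l^b1_{E_l}\big]\le\frac{2D}{\sqrt{b+1}}\,E\big[\varrho_{l-1}^{b+1}1_{E_{l-1}}\big].$$

Iterating from $l=K$ and $b=0$, with $D=\sqrt K/10$, gives

$$P_+(E_K)\le\frac{(2D)^K}{\sqrt{K!}}\le\Big(\frac{\sqrt e}5\Big)^K\le\frac1n.$$

So (5.5) is at most $4\mu^2(4K+2)\to0$, and $R_n\ge c\mu^2\ge c(\log n)^{1-2\beta}$. □

### 5.2 Proof of Theorem 1: upper bounds

Fix $\zeta\in(0,1/2)$. Take $K=\lfloor(1-2\zeta)^{1/(1+\tau)}K_n\rfloor$ under (E), and $K=\lfloor\log n/(3\log\log n)\rfloor$ under (P). In both cases,

$$Q(K)+K\log(4K)\le(1-\zeta)\log n. \tag{5.6}$$

Put

$$\rho=\Big(\sum_{k\ge K}w_k^2\Big)^{1/2},\qquad\delta=\rho\log(1/\rho),\qquad H=\lceil\rho^{-2}\rceil.$$

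Then $\log n\le1/\rho=n^{o(1)}$ and $H>K+1$. We construct an estimator with $E\|\hat f-f\|_\infty^2\le C\delta^2$. This gives (b) directly, and gives (a) on letting $\zeta\to0$.

*Step 1: the estimator.* We use pairwise tests on a net, in the manner of Birgé (1983). Let $\Theta$ be the product of $\rho^2$-nets of $\Lambda^\alpha(M)$ and $\mathcal G$. By Lemma 2, $\log|\Theta|=n^{o(1)}$. For $\theta',\theta''\in\Theta$, with forecasts $m_i',m_i''$, set

$$c_i=\operatorname{sgn}(m_i''-m_i')\,1\{|m_i''-m_i'|\ge\delta\},\qquad V=V(\theta',\theta'')=\sum_ic_i^2.$$

Say that $\theta''$ *refutes* $\theta'$ if $V\ge n^{\zeta/2}$ and $\sum c_i(y_i-m_i')\ge\delta V/2$. Let $\hat f$ be the signal of the first unrefuted element of $\Theta$, or zero if there is none.

Let $\theta=(f,\gamma)$ be true, and let $\theta^*\in\Theta$ approximate it. On $\Omega$, Lemma 1(i) and (ii) give

$$|m_i^*-m_i|\le C\rho^2\log n\le\delta/8.$$

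For each pair in $\Theta$, apply (5.1) to the coefficients $c_i\sqrt{v_i}$ with $x=\pm\delta/(8A)$. This yields

$$P\Big(V\ge n^{\zeta/2},\ \Big|\sum c_i(y_i-m_i)\Big|\ge\frac{\delta V}4\Big)\le2\exp\Big(-\frac{\delta^2n^{\zeta/2}}{64A}\Big).$$

By a union bound, outside an event of probability $O(1/n)$, nothing refutes $\theta^*$, and $\theta^*$ refutes every $\theta'$ with $V(\theta',\theta^*)\ge n^{\zeta/2}$. It remains to show that this includes every $\theta'$ whose signal is far from $f$.

*Step 2: an identity.* Fix $\theta'=(g,\gamma')\in\Theta$ and put $\Delta_i=m_i'-m_i$. Then $z_j'=(\sqrt{v_j}z_j-\Delta_j)/\sqrt{v_j'}$. Applying Lemma 1(iii) to both parameters gives

$$(g-f)(t_i)=\Delta_i+\sum_{j<i}\frac{\ell_j'(s_i)}{\sqrt{v_j'}}\Delta_j-\sum_{j<i}D_j(s_i)z_j, \tag{5.7}$$

where $D_j(s)=\ell_j'(s)\sqrt{v_j/v_j'}-\ell_j(s)$. For fixed $s$ in cell $i$, the variable $D_j(s)$ is $\mathcal F_{j-1}$-measurable and bounded by $Cw_{i-j}$. It is also $C$-Lipschitz in $s$.

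*Step 3: quiet blocks.* Call the block $\{i-H+1,\dots,i\}$ *quiet* if

$$\sup_{s\in[i-1,i)}\Big|\sum_{K<k<H}D_{i-k}(s)z_{i-k}\Big|\le\delta\qquad\text{and}\qquad|z_{i-k}|\le\frac{w_K}{Kw_k}\quad(1\le k\le K).$$

Condition on $\mathcal F_{i-H}$. At each point of a grid of mesh $\rho^3$ in the cell, (5.1) shows that the sum exceeds $\delta/2$ in modulus with probability at most $2\exp\{-c\log^2(1/\rho)\}$. With probability at least $3/4$, the $|z_j|$ in the block add up to at most $4H$. In that case the sum varies by at most $CH\rho^3\le\delta/2$ between grid points. The first requirement therefore has probability at least $1/2$.

That requirement is $\mathcal F_{i-K-1}$-measurable, and the second is independent of $\mathcal F_{i-K-1}$. Since $P(|z_j|\le x)\ge x/4$ for $0\le x\le1$, (5.6) gives

$$P(\text{the block is quiet}\mid\mathcal F_{i-H})\ge\tfrac12e^{-Q(K)}(4K)^{-K}\ge\tfrac12n^{\zeta-1}. \tag{5.8}$$

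On $\Omega$, all $|z_j|$ and $|\Delta_j|$ are at most $C\log n$. The terms of (5.7) with $j\le i-H$ then contribute at most $CH^{-1}\log n\le C\rho$. For a quiet block we obtain

$$|(g-f)(t_i)|\le C_1\Big(\delta+\max_{i-H<j\le i}|\Delta_j|\Big), \tag{5.9}$$

with a constant $C_1$ that does not depend on $\theta$, $\theta'$ or the rule.

*Step 4: conclusion.* Suppose that $\|g-f\|_\infty\ge8C_1\delta$. By Hölder continuity, $|g-f|\ge4C_1\delta$ on a deterministic interval of length at least $c\delta^{1/\min(\alpha,1)}$. This interval contains $n^{1-o(1)}$ disjoint blocks.

By (5.8), the number of quiet blocks among them stochastically dominates a binomial variable with mean $n^{\zeta-o(1)}$. It is at least $n^{\zeta/2}$ except with probability $\exp(-n^{\zeta-o(1)})$. On $\Omega$, (5.9) shows that each quiet block contains an index with $|\Delta_j|\ge3\delta$, and hence with $|m_j'-m_j^*|\ge\delta$. So $V(\theta',\theta^*)\ge n^{\zeta/2}$.

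A union bound over $\Theta$, together with Step 1, gives $\|\hat f-f\|_\infty<8C_1\delta$ with probability $1-O(1/n)$. Since $\|\hat f-f\|_\infty\le2M$ always, the risk is at most $C\delta^2$. □

### 5.3 Proof of Proposition 1

Let $\delta=n^{-\alpha/(2\alpha+1)}$, and let $\mathcal N$ be a $\delta$-net of $\Lambda^\alpha(M)$ from Lemma 2. Then $x=\log(n|\mathcal N|)\le Cn\delta^2$. Let $\hat f$ minimize $|\mathsf C(y-\mathbf g)|^2$ over $g\in\mathcal N$, where $\mathbf g=(g(t_i))_i$.

The $j$th entry of $c=\mathsf C(\mathbf g-\mathbf f)$ is $\mathcal F_{j-1}$-measurable, and the criterion equals $|z|^2-2c^Tz+|c|^2$. By (5.1), with probability at least $1-2/n$, we have $|c^Tz|\le|c|^2/4+2x$ for all $g\in\mathcal N$. The eigenvalues of $\Gamma$ lie in $[A^{-1},C]$. Comparing $\hat f$ with a net point within $\delta$ of $f$ gives

$$\sum_i(\hat f-f)(t_i)^2\le Cn\delta^2.$$

There is one time in each cell, so $\|\hat f-f\|_2^2\le C\delta^2+Cn^{-2\min(\alpha,1)}\le C\delta^2$. The exceptional event contributes $O(1/n)$ to the risk. □

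### 5.4 Proof of Theorem 2

Here $L$ denotes any bound of the form $C(\log n)^c$ with an absolute exponent. Since $\kappa\le\log n$, we have $C_\kappa\le L$. The assumption on $w$ gives $1<\vartheta<2$.

*Step 1: the weights.* Let $a_{ij}^\gamma(u)$ be the weights for forecasting at time $i-1+u$ from the data before time $i-1$. Let $\bar y_j$ be $y_j$ clipped at a fixed power of $\log n$, chosen by (5.2) so that $\bar y_j=y_j$ on $\Omega$. Define the probes

$$Y_i^\gamma(u)=\sum_ja_{ij}^\gamma(u)\bar y_j,\qquad G_i^\gamma(u)=1-\sum_ja_{ij}^\gamma(u).$$

By Lemma 1, both are bounded by $L_1$ and are $L_1$-Lipschitz in $\gamma$, where $L_1$ is a fixed power of $\log n$.

Let $\mathcal N_l$ be a $2^{-l}$-net of $\mathcal G$ from Lemma 2. Let $\mathcal H_0$ consist of the constant 1 and the probes $Y^\gamma/L_1$ and $G^\gamma/L_1$ for $\gamma\in\mathcal N_0$. For $1\le l\le n$, let $\mathcal H_l$ consist of

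$$\frac{2^l(Y^\gamma-Y^{\gamma'})}{3L_1},\qquad\frac{2^l(G^\gamma-G^{\gamma'})}{3L_1},\qquad\gamma\in\mathcal N_l,\ \gamma'\in\mathcal N_{l-1},\ d(\gamma,\gamma')\le3\cdot2^{-l}.$$

All these probes are bounded by 1. We obtain the $W_i$ by applying Lemma 5 to the probes $\pm p2^{-k}1_I(i)g_i$, where $g\in\mathcal H_l$, $0\le l\le n$, $2\le k\le n$, and $I$ is an interval of indices. Each receives the weight $\pi=n^{-5}|\mathcal H_l|^{-1}$, so that $\log(n/\pi)\le L2^{\vartheta l}$.

*Step 2: balance.* Work on the event of Lemma 5, and put $n_I=|I|+1/p$. For the constant probe and $k=2$, the inequality $(W_i-1)^2\le W_i/p+1$ gives

$$\frac p4\sum_I(W_i-1)\le\frac{p^2}{16}\sum_I\Big(\frac{W_i}p+1\Big)+L,\qquad\text{so}\qquad\sum_IW_i\le Ln_I. \tag{5.10}$$

For $g\in\mathcal H_l$ we have $(\mathcal D_ig)^2\le2(W_i/p+1)$. Therefore

$$\Big|\sum_I\mathcal D_ig\Big|\le L\big(2^{-k}n_I+2^{k+\vartheta l}/p\big).$$

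Let $l^*\ge0$ be the largest integer with $2^{\vartheta l^*}\le pn_I$. For $l\le l^*$, choose $2^k$ of order $(pn_I2^{-\vartheta l})^{1/2}$. The bound becomes $L2^{\vartheta l/2}\sqrt{n_I/p}$.

Now approximate the true $\gamma$ successively in $\mathcal N_0,\dots,\mathcal N_{l^*}$. The increments sum geometrically because $\vartheta<2$. By (5.10), the final approximation error contributes at most $L2^{-l^*}n_I\le L\sqrt{n_I/p}$. Thus, for every $I$,

$$\Big|\sum_I\mathcal D_iY^\gamma\Big|+\Big|\sum_I\mathcal D_iG^\gamma\Big|\le L\sqrt{n_I/p}. \tag{5.11}$$

*Step 3: decomposition of the weighted data.* Put $f_i=f(i/n)$ and $\alpha'=\min(\alpha,1/2)$. Let $F_i(u)$ be the true forecast at time $i-1+u$ from the data before time $i-1$. Lemma 1(i) and the Cauchy–Schwarz inequality give $\sum_j|a_j(s)|(1+s-s_j)^{1/2}\le L$. Hence, on $\Omega$,

$$F_i(u)=Y_i^\gamma(u)+f_iG_i^\gamma(u)+O(Ln^{-\alpha'}).$$

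By Lemma 1(iii), with $\bar\ell_{ij}=1\{s_j<i-1\}\int\ell_j(i-1+u)\,\nu(du)$,

$$\int F_i\,d\nu=f_i+\sum_j\bar\ell_{ij}z_j+O(n^{-\alpha'}).$$

Since $W_iX_i=W_i(X_i-F_i(U_i))+\mathcal D_iF+\int F_i\,d\nu$, it follows that

$$W_iX_i=f_i+Z_i+f_iZ_i'+O\big(L(W_i+1)n^{-\alpha'}\big), \tag{5.12}$$

where

$$Z_i=W_i\big(X_i-F_i(U_i)\big)+\sum_j\bar\ell_{ij}z_j+\mathcal D_iY^\gamma,\qquad Z_i'=\mathcal D_iG^\gamma.$$

Summed over $I$, the first two terms of $Z_i$ have the form $\sum c_jz_j$ with $\mathcal F_{j-1}$-measurable coefficients. Indeed, $W_i$ uses the time $U_i$ but not the value $X_i$. By Lemma 1(iii) and (5.10),

$$\sum c_j^2\le C\sum_IW_i^2+L|I|\le Ln_I/p.$$

Combining (5.1), (5.11) and a union bound over $I$, we find that with probability $1-O(1/n)$, for every $I$,

$$\Big|\sum_IZ_i\Big|+\Big|\sum_IZ_i'\Big|\le L\sqrt{n_I/p}. \tag{5.13}$$

*Step 4: wavelet coefficients.* Let $\varphi$ be a scaling function or wavelet at a level $j\le J'$. The cells meeting its support lie in an interval $I$ with $n_I\le Cn2^{-j}$. The integrals $\varphi_i=\int_{(i-1)/n}^{i/n}\varphi$ have supremum and total variation at most $C2^{j/2}/n$. Summation by parts and (5.13) give $|\sum Z_i\varphi_i|\le L/\sqrt{np}$.

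On $I$, replace $f$ by its Taylor polynomial, with error $O(2^{-j\alpha})$. The polynomial part of $\sum f_iZ_i'\varphi_i$ is at most $L/\sqrt{np}$, again by summation by parts. The rest is at most $L2^{-j(\alpha+1/2)}$, by $|Z_i'|\le L(W_i+1)$ and (5.10).

The remainder in (5.12), and the error from replacing $f$ by its values $f_i$, contribute at most $L2^{-j/2}n^{-\alpha'}$. Since $2^j\le Cn$, this is at most $L(n^{-1/2}+2^{-j(\alpha+1/2)})$. In total,

$$|\langle\tilde f-f,\varphi\rangle|\le L\big\{(np)^{-1/2}+2^{-j(\alpha+1/2)}\big\}. \tag{5.14}$$

Let $j^*\le J'$ be the least level $j\ge j_0$ with $2^{-j(\alpha+1/2)}\le(np)^{-1/2}$. If $c_1$ is large enough, (5.14) shows that thresholding removes every coefficient at levels $j\ge j^*$. At lower levels it changes each coefficient by at most $\lambda^*$.

Let $\Pi$ be the projection onto the scaling functions of level $j^*$. Applying (5.14) to those functions gives

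$$\|\hat f-f\|_2\le C2^{j^*/2}\lambda^*+\|\Pi(\tilde f-f)\|_2+\|\Pi f-f\|_2\le L(np)^{-\alpha/(2\alpha+1)}.$$

Clipping does not increase the error once $\log n\ge M$. It also limits the contribution of the exceptional event to $O(n^{-1}\log^2n)$. □

### 5.5 Proof of Corollary 1

Take $\nu$ uniform. In the first case, (2.2) holds with $p=a$. In the second, the first time in a cell has conditional density at least $p=ae^{-b}$.

It remains to control the number of observations in the second case. Each cell count is dominated by a Poisson variable with mean $b$. Switching off the intensity for the rest of a cell once it contains $\lfloor\log n\rfloor$ observations gives a rule in $\mathcal P(p,\nu)$, and changes the law of the data by $o(1/n)$ in total variation. Set $\hat f=0$ if some cell has more than $\log n$ observations. The loss is $O(\log^2n)$, so Theorem 2 gives the result. □

### 5.6 Proof of Theorem 3

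Fix an integer $K>4/\zeta$. Constants may now depend on $K$. Put

$$N=\lceil(np)^{1/(2\alpha+1)}\rceil,\qquad\lambda=N^{-\alpha}n^{-1/K},\qquad\mu=\lambda n^{-1/K}.$$

Since $\alpha\ge2$, Lemma 3 applies with $\eta=1/2$, $\omega_k=k$ and $\lambda_k=\lambda1\{k\le K\}$. The covariances $\gamma_\epsilon$ vanish for $|s|\ge K+1/2$. Pair $\gamma_\epsilon$ with the signal

$$f_\epsilon(t)=\mu\sum_{q=1}^N\epsilon_q\varphi(Nt-q+1),$$

where $\varphi$ is a fixed nonzero smooth function supported in $[1/4,3/4]$, with $0\le\varphi\le1$. Then $f_\epsilon\in\Lambda^\alpha(M)$. The $q$th *stretch* consists of the cells with midpoints in $[(q-1)n/N,qn/N)$. On it, $f_\epsilon$ depends only on $\epsilon_q$.

*The rule.* Each step is independently *forced* with probability $p$, and its position is then drawn from $\nu$. This ensures (2.2). A *restart* is a forced step or the first step of a stretch. Step $i$ is *transient* if there is a restart in $\{i-2K,\dots,i\}$. At an unforced transient step, take $u_i=0$.

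At a step $i$ that is not transient, let $q$ be its stretch and $i_0$ the last restart. Steer in $J_0\cup J_q$, using only the observations with indices greater than $i_0+K$.

We reveal the auxiliary randomness to the statistician. Let $P_\epsilon$ be the resulting law, and let $\epsilon^q$ be $\epsilon$ with its $q$th sign reversed. We bound $\sum_q\mathrm{KL}(P_\epsilon,P_{\epsilon^q})$ by the chain rule.

*Steered steps.* The steps $i_0+1,\dots,i_0+2K$ all have jitter zero. By (5.3) and the finite range of $\gamma_\epsilon$, the entries of $\Gamma$ between indices in $(i_0+K,i]$ and earlier indices vanish. The conditional law of $y_i$ therefore depends on $\epsilon$ only through $\epsilon_q$, and Lemma 4 applies.

On failure, $|x_{i-k}|\le2n^{-1/K}$ for $k=1,\dots,K$. On $\Omega$, (5.4) gives $\|x-y\|_\infty\le C\lambda^2\log n\le n^{-1/K}$. The failure probability is thus at most $(6n^{-1/K})^K+1/n\le C/n$. All steered steps together contribute at most $C\mu^2$.

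*Transient steps.* For the first $i$ times, write $\Gamma_\epsilon=I+B_0+\sum_{q\ge1}\epsilon_qB_q$, where $B_q$ holds the off-diagonal entries coming from $\chi_q$. Take absolute values entrywise. The row sums of $\sum_{q\ge0}|B_q|$ are at most $1/2$, and those of $\sum_{q\ge1}|B_q|$ are at most $C\lambda$. The matrix $\mathsf R=(I-\sum_{q\ge0}|B_q|)^{-1}$ has row sums at most 2. The Neumann series and the resolvent identity give

$$|\Gamma_\epsilon^{-1}|\le\mathsf R,\qquad|\Gamma_\epsilon^{-1}-\Gamma_{\epsilon^q}^{-1}|\le2\,\mathsf R|B_q|\mathsf R.$$

Also $\sum_q|f_\epsilon-f_{\epsilon^q}|\le2\mu\le2\lambda$ pointwise. The conditional law of $y_i$ is determined by

$$\frac1{v_i}=(\Gamma^{-1})_{ii},\qquad\frac{m_i}{v_i}=(\Gamma^{-1}\mathbf f)_i-\sum_{j<i}(\Gamma^{-1})_{ij}y_j,$$

and $v_i\in[1/2,1]$. Summed over $q$, the absolute changes in $v_i$ are therefore at most $C\lambda$, and those in $m_i$ are at most $C\lambda(1+\max_{j<i}|y_j|)$. The sum over $q$ of the conditional divergences is at most $C\lambda^2(1+\max_jy_j^2)$.

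By (5.2), the expectation of this bound given the auxiliary randomness is at most $C\lambda^2\log n$. The expected number of transient steps is at most $(2K+1)(np+N)$.

*Conclusion.* Since $np\le N^{2\alpha+1}$, uniformly in $\epsilon$,

$$\frac1N\sum_{q=1}^N\mathrm{KL}(P_\epsilon,P_{\epsilon^q})\le C\mu^2+C\lambda^2\Big(\frac{np}N+1\Big)\log n\le Cn^{-2/K}\log n\to0.$$

Assouad's argument (Tsybakov, 2009, Chapter 2) bounds the minimax risk below by $c\mu^2$ times the average over $\epsilon$ and $q$ of $1-\mathrm{TV}(P_\epsilon,P_{\epsilon^q})$. By the Pinsker and Jensen inequalities, that average tends to 1. Hence

$$R_n(\mathcal P(p,\nu))\ge c\,n^{-4/K}(np)^{-2\alpha/(2\alpha+1)},$$

and $4/K<\zeta$ completes the proof. □
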